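\documentclass[twoside,11pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cone}{\mathscr{C}}
\newcommand{\XB}{\boldsymbol{X}^{B}}
\newcommand{\bul}{\bullet}

\begin{document}

\title{Binarsity: a short proof of the oracle inequality\\ for one-hot encoded features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the fast oracle inequality of Alaya, Bussy, Ga\"iffas and Guilloux for generalized linear models with the binarsity penalization.
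A comparison of two Taylor remainders yields both the curvature of the risk and the concentration of the noise.
The linear constraints of the penalization center the design, which leaves enough room between the noise and the original weights to obtain a cone condition.
The original statement is false as printed, and its eigenvalue assumption never holds with two or more features.
We correct it and justify each correction by a counterexample.
The corrected inequality has the same confidence level and the same form, with the constant $24$ in place of $2560$, and it applies in high dimension.
\end{abstract}

\section{Introduction}

A linear model becomes more flexible when each continuous feature is cut into bins and each bin receives its own coefficient.
To control the resulting number of parameters, Alaya, Bussy, Ga\"iffas and Guilloux~\cite{ABGG} introduced \emph{binarsity}, which penalizes the weighted total variation of each block of coefficients and constrains each block to have empirical mean zero.
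Their main result~\cite[Theorem~1]{ABGG} bounds the excess risk of the estimator by three times that of any competitor with $s$ jumps, plus a term of order $s \log d / (n \kappa^2)$.
Here $n$ is the sample size, $d$ is the total number of bins and $\kappa$ is a restricted eigenvalue.

\paragraph{The original proof.}

The argument of~\cite{ABGG} is the only one we know for this inequality; an analogue for the Cox model appears in~\cite{Binacox}.
It starts from optimality conditions involving three subdifferentials.
It then uses a compatibility bound for the cumulative-sum matrix from~\cite{DHL}, two applications of the self-concordance lemma of~\cite{Bach}, and a tail bound from~\cite{Rigollet}.

\paragraph{Oracle inequalities for the Lasso.}

Our proof follows the classical plan for the Lasso: compare the objective at two points, bound the noise, and use a restricted eigenvalue on a cone~\cite{BRT,vdG}.
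The closest instance is Kwemou's analysis of weighted logistic regression~\cite{Kwemou}, which uses Bernstein's inequality, a separate curvature lemma, and a cone that widens as the leading constant approaches one.
Such widening is avoided by first discarding the competitors that the estimator already beats, a device found in~\cite{KLT} and also in~\cite{ABGG}.

\paragraph{Total variation and self-concordance.}

It is well known that total variation is an $\ell_1$ penalization in a basis of step functions; see~\cite{DHL}, and~\cite{biniLasso} for binarized features.
Centered steps and a direct Cauchy--Schwarz bound on the jumps are used in~\cite{HR}.
The idea that projecting the columns lowers the noise level and produces a weighted cone is due to~\cite{DHL}; see also~\cite{OvdG}.
The lower bound contained in our Lemma~\ref{lem:taylor} follows from~\cite{Bach} and is Lemma~8 of~\cite{AFC}.
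That self-concordance also controls moment generating functions is observed in~\cite{Janz}, and our Chernoff computation is the usual one for sub-gamma variables~\cite{BLM}.

\paragraph{Main contribution.}

We prove the oracle inequality from Taylor's formula and the inequalities of Markov and Cauchy--Schwarz.
The whole proof is Section~\ref{sec:proof-main}.
It needs no optimality conditions and no compatibility lemma.
One two-sided inequality, with a two-line proof, replaces the imported curvature and concentration results.
The final step is the cancellation of a common factor, which gives leading constant one for the square root of the excess risk.

We do not prove the statement of~\cite{ABGG} word for word, since it is false.
Three corrections are needed:
\begin{enumerate}
  \item[(C1)] the restricted eigenvalue must involve the bins on both sides of each jump;
  \item[(C2)] families such as the Poisson one require a Bernstein term, unless $n$ is large enough;
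  \item[(C3)] the constant $L_n$ must bound the smallest curvature from below, and not the largest.
\end{enumerate}
With these corrections, the original theorem is Corollary~\ref{cor:original} below.
Theorem~\ref{thm:oracle} is stronger, because its eigenvalue assumption can hold with many features.

\paragraph{Organization of the paper.}

Section~\ref{sec:method} recalls the estimator.
Section~\ref{sec:theory} states the oracle inequality and compares it with the original one.
Examples and counterexamples are given in Section~\ref{sec:examples}, concluding remarks in Section~\ref{sec:conclusion}, and proofs in Section~\ref{sec:proofs}.

\paragraph*{Notations.}

We write $\norm{\cdot}_q$ for the $\ell_q$ norm, $|K|$ for the size of a set $K$, and $u_K$ for the restriction of a vector $u$ to $K$.
On $\R^n$ we use $\inr{f, g}_n = n^{-1} \sum_i f_i g_i$ and $\norm{f}_n^2 = \inr{f, f}_n$.
A function of the features is identified with the vector of its $n$ sample values.
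Statements of~\cite{ABGG} are quoted from the arXiv text.

\section{The method}
\label{sec:method}

We observe independent pairs $(x_i, y_i) \in \R^p \times \R$, $i = 1, \ldots, n$.
All probabilities are conditional on the features, which are therefore treated as fixed.

\paragraph{Binarization.}

The range of feature $j$ is split into consecutive intervals $I_{j,1}, \ldots, I_{j,d_j}$, where $d_j \geq 2$, and $n_{j,k}$ counts the samples falling in $I_{j,k}$.
Let $d = \sum_j d_j$, and let $\XB$ be the $n \times d$ matrix with entries $\mathbf 1\{x_{i,j} \in I_{j,k}\}$.
We say that the bins have \emph{equal counts} if $n_{j,k} = n / d_j$ for all $j, k$, as for exact interquantile intervals.

A \emph{cut} is a pair $\ell = (j,k)$ with $2 \leq k \leq d_j$, and sums over $\ell$ always run over cuts.
For $\theta \in \R^d$ we set
\begin{equation*}
  \hat\pi_\ell = \frac 1n \sum_{k' \geq k} n_{j,k'}, \qquad
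  \Delta_\ell \theta = \theta_{j,k} - \theta_{j,k-1}, \qquad
  J(\theta) = \{ \ell : \Delta_\ell \theta \neq 0 \}.
\end{equation*}

\paragraph{Goodness-of-fit.}

Consider an exponential family of densities $y \mapsto \exp\{ (yz - b(z)) / \phi + c(y, \phi) \}$, $z \in \R$, with known dispersion $\phi > 0$.
Its mean is $b'(z)$ and its variance is $\phi b''(z) \geq 0$.
The label $y_i$ has parameter $z = m^0(x_i)$ for an unknown function $m^0$.
With $m_\theta = \XB \theta$, the goodness-of-fit and the risk are
\begin{equation*}
  R_n(\theta) = \frac 1n \sum_{i=1}^n \big\{ b(m_\theta(x_i)) - y_i m_\theta(x_i) \big\}, \qquad
  R(m) = \frac 1n \sum_{i=1}^n \big\{ b(m(x_i)) - b'(m^0(x_i)) m(x_i) \big\}.
\end{equation*}
We denote the excess risk by $\cE(\theta) = R(m_\theta) - R(m^0)$ and the noise by $\xi_i = y_i - b'(m^0(x_i))$.

\begin{assumption}
\label{ass:glm}
The function $b$ is of class $C^3$ and $|b'''| \leq C_b b''$ on $\R$ for some $C_b \geq 0$.
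Moreover, $0 < L_n \leq b''(m^0(x_i)) \leq U_n$ for every $i$.
We put $C_n = \max_i |m^0(x_i)|$.
\end{assumption}
This is Assumption~1 of~\cite{ABGG} with correction (C3).
The values of $L_n$ tabulated there for the Gaussian, logistic and Poisson models already satisfy it.

\paragraph{Binarsity.}

Call $\theta$ \emph{centered} if $\sum_k n_{j,k} \theta_{j,k} = 0$ for every $j$.
Given $\rho > 0$, let $\Theta$ be the set of centered vectors with $\sum_j \norm{\theta_{j,\bul}}_\infty \leq \rho$.
For weights $w_\ell \geq 0$, the estimator analyzed in~\cite{ABGG} is
\begin{equation}
\label{eq:estimator}
  \hat\theta \in \argmin_{\theta \in \Theta} \Big\{ R_n(\theta) + \sum_\ell w_\ell |\Delta_\ell \theta| \Big\}.
\end{equation}

\section{Theoretical guarantees}
\label{sec:theory}

Fix $A > 0$ and put $\Lambda = A + \log d$.
Let $\tau = 0$ if $b'' \leq U_n$ on all of $\R$, and $\tau = C_b$ otherwise.
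Thus $\tau = 0$ in the Gaussian model, and in the logistic model with the value $U_n = 1/4$ used in~\cite{ABGG}.
Define
\begin{equation}
\label{eq:weights}
  \hat w_\ell = \sqrt{\frac{2 U_n \phi \Lambda}{n} \, \hat\pi_\ell}, \qquad
  v_\ell = \hat w_\ell \sqrt{1 - \hat\pi_\ell} + \frac{\tau \phi \Lambda}{2n}, \qquad
  M = \frac{C_b (C_n + \rho) + 2}{L_n}.
\end{equation}
The $\hat w_\ell$ are the weights of~\cite{ABGG}, and $v_\ell$ will bound the noise at the cut $\ell$.
We allow any weights $w \geq v$.
Since $1 - \sqrt{1 - \pi} \geq \pi / 2$, the original choice $w = \hat w$ is allowed as soon as
\begin{equation}
\label{eq:size}
  2 U_n \, n \, \hat\pi_\ell^3 \geq \tau^2 \phi \Lambda \quad \text{for every cut } \ell.
\end{equation}
This condition is automatic when $\tau = 0$.

\subsection{A general oracle inequality}

For a set $K$ of cuts, let $\bar K = \bigcup_{(j,k) \in K} \{ (j,k-1), (j,k) \}$ be the set of adjacent bins, and let
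\begin{align}
\label{eq:cone}
  \cone(K) &= \Big\{ u \text{ centered} : \sum_{\ell \notin K} (w_\ell - v_\ell) |\Delta_\ell u| \leq \sum_{\ell \in K} (w_\ell + v_\ell) |\Delta_\ell u| \Big\}, \\
  \kappa(K) &= \inf \Big\{ \frac{\norm{\XB u}_n}{\norm{u_{\bar K}}_2} : u \in \cone(K), \ u_{\bar K} \neq 0 \Big\}. \nonumber
\end{align}
For $K = \varnothing$ we have $\kappa(K) = \infty$, and all remainder terms below are zero.

\begin{assumption}
\label{ass:re}
For a given integer $J^\star \geq 1$, we have $\kappa(K) > 0$ whenever $|K| \leq J^\star$.
\end{assumption}

\begin{theorem}
\label{thm:oracle}
Take weights $w \geq v$, and suppose that Assumptions~\ref{ass:glm} and~\ref{ass:re} hold.
With probability at least $1 - 2e^{-A}$, every solution $\hat\theta$ of~\eqref{eq:estimator} and every $\theta \in \Theta$ with $|J(\theta)| \leq J^\star$ satisfy
\begin{equation}
\label{eq:root}
  \sqrt{\cE(\hat\theta)} \leq \sqrt{\cE(\theta)} + \frac{4 \sqrt{M |J(\theta)|}}{\kappa(J(\theta))} \, \norm{w_{J(\theta)}}_\infty.
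\end{equation}
In particular,
\begin{equation}
\label{eq:oracle}
  \cE(\hat\theta) \leq \inf_{\theta \in \Theta, \, |J(\theta)| \leq J^\star} \Big\{ 3 \cE(\theta) + \frac{24 (C_b (C_n + \rho) + 2)}{L_n \kappa^2(J(\theta))} \, |J(\theta)| \, \norm{w_{J(\theta)}}_\infty^2 \Big\}.
\end{equation}
\end{theorem}
Theorem~\ref{thm:oracle} is proved in Section~\ref{sec:proof-main}.
By squaring~\eqref{eq:root} differently, the pair $(3, 24)$ can be replaced by $(1 + \eta, 16 (1 + 1/\eta))$ for any $\eta > 0$, on the same event and with the same cone.

\subsection{The original statement}

Theorem~1 of~\cite{ABGG} asserts that for $w = \hat w$, with probability at least $1 - 2e^{-A}$,
\begin{equation}
\label{eq:original}
  \cE(\hat\theta) \leq \inf_{\theta \in \Theta, \, |J(\theta)| \leq J^\star} \Big\{ 3 \cE(\theta) + \frac{2560 \, M}{\kappa_0^2(J(\theta))} \, |J(\theta)| \, \norm{\hat w_{J(\theta)}}_\infty^2 \Big\}.
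\end{equation}
Here $\kappa_0(K)$, assumed positive for $|K| \leq J^\star$, is the infimum of $\norm{\XB u}_n / \norm{u_K}_2$ over
\begin{equation*}
  \cone_0(K) = \Big\{ u \in \R^d : \sum_{\ell \notin K} \hat w_\ell |\Delta_\ell u| \leq 2 \sum_{\ell \in K} \hat w_\ell |\Delta_\ell u| \Big\}.
\end{equation*}
(We read the total variation restricted to $K$ as a sum over the jumps in $K$, as the proof in~\cite{ABGG} does.)
Let $\bar\kappa_0(K)$ be the same infimum with the denominator $\norm{u_{\bar K}}_2$.
This is correction (C1).
It asks for less than the proof of Lemma~3 in~\cite{ABGG} uses, since the denominator there is the full norm $\norm{u}_2$.

\begin{corollary}
\label{cor:original}
Take $w = \hat w$, suppose that Assumption~\ref{ass:glm} holds, and read a remainder with a zero eigenvalue as $+\infty$.
\begin{enumerate}
  \item[(i)] Under~\eqref{eq:size}, inequality~\eqref{eq:original} holds with probability at least $1 - 2e^{-A}$, with $24$ in place of $2560$ and $\bar\kappa_0$ in place of $\kappa_0$.
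  If the bins have equal counts, $\kappa_0$ itself can be kept.
  \item[(ii)] Without~\eqref{eq:size}, the same is true after adding $6 \tau \phi \rho \Lambda \max_j d_j / n$ to the right-hand side.
\end{enumerate}
\end{corollary}
The proof, in Section~\ref{sec:proof-cor}, shows that $\kappa \geq \bar\kappa_0$.

Note that $\kappa_0$ and $\bar\kappa_0$ are useful only when $p = 1$.
Suppose that $p \geq 2$ and that $K$ contains a cut of feature $j$.
Let $u$ equal $1$ on block $j$, $-1$ on another block, and $0$ elsewhere.
This vector has no jumps and $\XB u = 0$, so
\begin{equation}
\label{eq:degenerate}
  \kappa_0(K) = \bar\kappa_0(K) = 0 \quad \text{if } p \geq 2 \text{ and } K \neq \varnothing.
\end{equation}
This is why $\cone(K)$ contains only centered vectors.

To work with the centered part of $\cone_0(K)$, it suffices to triple the weights.
Indeed, under~\eqref{eq:size}, the choice $w = 3 \hat w$ gives $\cone(K) \subset \cone_0(K)$, and the constant in~\eqref{eq:oracle} becomes $216$ when the remainder is written in terms of $\hat w$.
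Proposition~\ref{prop:counter}(d) shows that this cone is too small for $w = \hat w$.

\section{Examples}
\label{sec:examples}

We first check that Assumption~\ref{ass:re} can hold for the original weights with $d \gg n$.
Let $\tau = 0$ and $w = \hat w$, and let each feature have $D$ bins with equal counts.
For a cut $\ell = (j,k)$, define the \emph{centered step} $a_\ell \in [-1,1]^n$ by
\begin{equation}
\label{eq:step}
  a_{\ell,i} = \mathbf 1 \{ x_{i,j} \in I_{j,k} \cup \cdots \cup I_{j,d_j} \} - \hat\pi_\ell.
\end{equation}
Suppose that $|\inr{a_\ell, a_{\ell'}}_n| \leq \varepsilon$ for cuts of different features.
Since $w_\ell - v_\ell \geq \hat\pi_\ell \hat w_\ell / 2$ and $\hat\pi_\ell \geq 1/D$, every $u \in \cone(K)$ satisfies
\begin{equation*}
  \sum_\ell |\Delta_\ell u| \leq (1 + 4 D^{3/2}) \sum_{\ell \in K} |\Delta_\ell u| \leq 10 D^{3/2} \sqrt{|K|} \, \norm{u}_2.
\end{equation*}
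By identity~\eqref{eq:expansion} below, $\norm{\XB u}_n^2 \geq \norm{u}_2^2 / D - \varepsilon (\sum_\ell |\Delta_\ell u|)^2$.
Therefore
\begin{equation*}
  \kappa^2(K) \geq 1/D - 100 D^3 |K| \, \varepsilon.
\end{equation*}
For independent continuous features and interquantile bins, Hoeffding's inequality for sampling without replacement~\cite{Hoeffding} bounds the probability of $|\inr{a_\ell, a_{\ell'}}_n| > \varepsilon$ by $2 e^{-2 n \varepsilon^2}$.
For fixed $D$, Assumption~\ref{ass:re} thus holds with high probability over the design when $J^\star = o(\sqrt{n / \log d})$.

We now turn to the corrections.
Parts (a), (b) and (c) of the next result show that none of (C1), (C2) and (C3) can be dropped, even when the other two are made.

\begin{proposition}
\label{prop:counter}
Let $w = \hat w$.
In each of the following settings, there is an instance with positive restricted eigenvalues in which~\eqref{eq:original} fails with probability greater than $2e^{-A}$:
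\begin{enumerate}
  \item[(a)] the Gaussian model with $p = 1$;
  \item[(b)] the Poisson model with $p = 1$ and equal counts, using $\kappa_0$ or $\bar\kappa_0$;
  \item[(c)] the logistic model with $p = 1$ and equal counts, using $\kappa_0$ or $\bar\kappa_0$, if one only requires $L_n \leq \max_i b''(m^0(x_i))$;
  \item[(d)] the Gaussian model with equal counts, if $\kappa_0(K)$ is replaced by the infimum of $\norm{\XB u}_n / \norm{u}_2$ over the nonzero centered vectors of $\cone_0(K)$.
\end{enumerate}
\end{proposition}
The instances are built in Section~\ref{sec:proof-counter}.
They play no role in the proof of Theorem~\ref{thm:oracle}.

\section{Conclusion}
\label{sec:conclusion}

The oracle inequality for binarsity rests on two facts.
The excess risk and the log-Laplace transform of the noise are given by the same Taylor remainder, so one estimate controls both.
The linear constraints replace the variance factor $\hat\pi_\ell$ by $\hat\pi_\ell (1 - \hat\pi_\ell)$, and this gain gives a cone condition for the original weights.
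For large $n$, it also absorbs the Bernstein term of the Poisson model.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:oracle}}
\label{sec:proof-main}

Let $\Psi(z, h) = b(z + h) - b(z) - h b'(z) \geq 0$.

\begin{lemma}
\label{lem:taylor}
For all $z, h \in \R$, we have $|2 \Psi(z,h) - h^2 b''(z)| \leq C_b |h| \, \Psi(z,h)$.
\end{lemma}

\noindent\textbf{Proof.}
Taylor's formula at orders one and two gives
\begin{equation*}
  \Psi(z,h) = h^2 \int_0^1 (1 - t) \, b''(z + th) \, dt, \qquad
  2 \Psi(z,h) - h^2 b''(z) = h^3 \int_0^1 (1 - t)^2 \, b'''(z + th) \, dt,
\end{equation*}
and $(1-t)^2 |b'''| \leq C_b (1-t) b''$. \hfill $\square$

\begin{lemma}
\label{lem:noise}
With probability at least $1 - 2e^{-A}$, every centered $u$ satisfies $\inr{\xi, \XB u}_n \leq \sum_\ell v_\ell |\Delta_\ell u|$.
\end{lemma}

\noindent\textbf{Proof.}
With the centered steps~\eqref{eq:step}, every centered $u$ satisfies
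\begin{equation}
\label{eq:expansion}
  \XB u = \sum_\ell (\Delta_\ell u) \, a_\ell.
\end{equation}
Indeed, for each feature the two sides differ by a constant vector, by telescoping, and both have mean zero.
There are fewer than $d$ cuts and $e^{-\Lambda} = e^{-A} / d$.
So it suffices to show that each sum $S = \pm \sum_i a_{\ell,i} \xi_i$ exceeds $n v_\ell$ with probability at most $e^{-\Lambda}$.

Put $V = U_n \norm{a_\ell}_2^2 = U_n n \hat\pi_\ell (1 - \hat\pi_\ell)$.
We may assume $V > 0$, since otherwise $S = 0$.
The density with parameter $m^0(x_i) + h$ integrates to one, so
\begin{equation*}
  \phi \log \E \, e^{h \xi_i / \phi} = \Psi(m^0(x_i), h) \leq \frac{U_n h^2}{2 - \tau |h|} \qquad \text{if } \tau |h| < 2.
\end{equation*}
The inequality comes from Taylor's formula if $b'' \leq U_n$ on $\R$, and from Lemma~\ref{lem:taylor} otherwise.
Take $h = \pm t a_{\ell,i}$, where $t > 0$ is defined by $1/t = \tau / 2 + \sqrt{V / (2 \phi \Lambda)}$.
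By independence and Markov's inequality, with probability at least $1 - e^{-\Lambda}$,
\begin{equation*}
  S \leq \frac{\phi \Lambda}{t} + \frac{V}{2/t - \tau} = \frac{\tau \phi \Lambda}{2} + \sqrt{2 \phi \Lambda V} = n v_\ell. \tag*{$\square$}
\end{equation*}

\medskip
\noindent\textbf{End of the proof.}
For $\theta \in \Theta$, the vector $h = m_\theta - m^0$ satisfies $\norm{h}_\infty \leq C_n + \rho$ and $\cE(\theta) = n^{-1} \sum_i \Psi(m^0(x_i), h_i)$.
Lemma~\ref{lem:taylor} gives $L_n h_i^2 \leq (2 + C_b |h_i|) \Psi(m^0(x_i), h_i)$, whence
\begin{equation}
\label{eq:curvature}
  \norm{m_\theta - m^0}_n^2 \leq M \cE(\theta).
\end{equation}

We now work on the event of Lemma~\ref{lem:noise}.
Fix $\theta \in \Theta$ with $|J(\theta)| \leq J^\star$, and set $K = J(\theta)$ and $u = \hat\theta - \theta$.
We may assume $\cE(\hat\theta) > \cE(\theta)$, since otherwise~\eqref{eq:root} is clear.
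As $R_n(\theta) = R(m_\theta) - \inr{\xi, \XB \theta}_n$, comparing the objective of~\eqref{eq:estimator} at $\hat\theta$ and at $\theta$ gives
\begin{align}
  0 < \cE(\hat\theta) - \cE(\theta)
  &\leq \inr{\xi, \XB u}_n + \sum_\ell w_\ell \big( |\Delta_\ell \theta| - |\Delta_\ell \hat\theta| \big) \nonumber \\
  &\leq \sum_{\ell \in K} (w_\ell + v_\ell) |\Delta_\ell u| - \sum_{\ell \notin K} (w_\ell - v_\ell) |\Delta_\ell u|.
\label{eq:basic}
\end{align}
Hence $u \in \cone(K)$.
By Cauchy--Schwarz, $\sum_{\ell \in K} |\Delta_\ell u| \leq 2 \sqrt{|K|} \, \norm{u_{\bar K}}_2$.
Using $v \leq w$ and the definition of $\kappa(K)$, then the triangle inequality and~\eqref{eq:curvature}, we obtain
\begin{equation*}
  \cE(\hat\theta) - \cE(\theta)
  \leq \frac{4 \sqrt{|K|} \, \norm{w_K}_\infty}{\kappa(K)} \norm{\XB u}_n
  \leq \frac{4 \sqrt{M |K|} \, \norm{w_K}_\infty}{\kappa(K)} \Big( \sqrt{\cE(\hat\theta)} + \sqrt{\cE(\theta)} \Big).
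\end{equation*}
Dividing by the last factor proves~\eqref{eq:root}.
Inequality~\eqref{eq:oracle} follows from $(\alpha + \beta)^2 \leq 3 \alpha^2 + \frac 32 \beta^2$. \hfill $\square$

\subsection{Proof of Corollary~\ref{cor:original}}
\label{sec:proof-cor}

The proof above uses only $\kappa(J(\theta)) > 0$ for the competitor $\theta$ at hand.
For (i), it therefore suffices to show that $\kappa(K) \geq \bar\kappa_0(K)$ for $K \neq \varnothing$, and that $\kappa(K) \geq \kappa_0(K)$ under equal counts.
For $p \geq 2$ this follows from~\eqref{eq:degenerate}.

Let $p = 1$ and drop the index $j$.
Then $\norm{\XB u}_n^2 = \sum_k n_k u_k^2 / n$, so $\kappa^2(K) \geq \min_{k \in \bar K} n_k / n$, whatever the cone.
Fix $k \in K$.
The weights $\hat w_k$ are nonincreasing, so the basis vector $e_k$ lies in $\cone_0(K)$.
Hence $\bar\kappa_0^2(K) \leq \kappa_0^2(K) \leq n_k / n$, which settles the case of equal counts.
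If $n_{k-1} < n_k$, then either $k = 2$ or $\hat\pi_{k-1} \leq 2 \hat\pi_k$.
In both cases $e_{k-1} \in \cone_0(K)$, and so $\bar\kappa_0^2(K) \leq n_{k-1} / n$.
Thus $\bar\kappa_0^2(K) \leq \min_{k \in \bar K} n_k / n$, which proves (i).

For (ii), replace $v_\ell$ by $\hat w_\ell \sqrt{1 - \hat\pi_\ell} \leq \hat w_\ell$ in~\eqref{eq:cone} and~\eqref{eq:basic}.
Since $\sum_\ell |\Delta_\ell u| \leq 4 \rho \max_j d_j$, this costs at most $r = 2 \tau \phi \rho \Lambda \max_j d_j / n$ in~\eqref{eq:basic}.
The end of the proof of Theorem~\ref{thm:oracle} then applies with $\cE(\theta) + r$ in place of $\cE(\theta)$, and the comparison of eigenvalues is unchanged. \hfill $\square$

\subsection{Proof of Proposition~\ref{prop:counter}}
\label{sec:proof-counter}

In (a), (b) and (c), the matrix $\XB$ is injective; in (d), it is injective on centered vectors.
All the relevant eigenvalues are therefore positive.
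In the Gaussian instances, $\phi = L_n = U_n = 1$ and $C_b = 0$, so $M = 2$.
We take $J^\star = 2$.
Except in (b), we take $A = 1$ and show that the failure probability tends to one.

\paragraph{(a)}

Take two bins with counts $1$ and $n - 1$.
Let $a$ be the only centered step, $s^2 = \norm{a}_n^2 \leq 1/n$, and $Z = \inr{\xi, a}_n$.
Put $m^0 = \delta_0 a$ with $\delta_0 = \rho = 2 \hat w / s^2$.
As a function of the jump $\delta$, the objective equals
\begin{equation*}
  s^2 (\delta - \delta_0)^2 / 2 - Z \delta + \hat w |\delta|
\end{equation*}
up to a constant, and every $|\delta| \leq \rho$ is feasible.
Since $Z$ has variance at most $n^{-2}$, we have $|Z| \leq \hat w / 2$ with probability tending to one as $n \to \infty$.
The minimizer is then $\delta_0 - (\hat w - Z) / s^2 \in (0, \delta_0)$, so
\begin{equation*}
  \cE(\hat\theta) = (\hat w - Z)^2 / (2 s^2) \geq n \hat w^2 / 8.
\end{equation*}
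But $\kappa_0^2 \geq 1 - 1/n \geq 1/2$ at the only cut, so~\eqref{eq:original} would give $\cE(\hat\theta) \leq 10240 \, \hat w^2$.

\paragraph{(b)}

Take $n = 2$, one sample in each of two bins, $m^0 = 0$, and $L_n = U_n = 1$.
Inequality~\eqref{eq:original} at $\theta = 0$ forces $\hat\theta = 0$, which requires $|y_2 - y_1| / 4 \leq \hat w = \sqrt{\Lambda / 2}$.
Let $q = \lfloor \sqrt{8 \Lambda} \rfloor + 1$.
The event $\{ y_1 = 0, \, y_2 = q \}$ violates this requirement.
Its probability is $e^{-2} / q! = \exp(-O(\sqrt A \log A))$, which exceeds $2 e^{-A}$ for large $A$.

\paragraph{(c)}

Take three bins with equal counts, on which $m^0$ equals $-\rho$, $0$ and $\rho$, where $\rho = 2 \log n$.
The weaker requirement allows $L_n = U_n = 1/4$.
The squared eigenvalues are at least $1/3$, so~\eqref{eq:original} would give $\cE(\hat\theta) = O(\log n / n)$.
Suppose that this bound holds.
Since $b'(z) \leq b(z) \leq e^z$,
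\begin{equation*}
  3 \cE(\hat\theta) \geq \Psi(-\rho, \hat\theta_1 + \rho) \geq b'(\hat\theta_1) - (1 + 2\rho) n^{-2}.
\end{equation*}
Thus $b'(\hat\theta_1) = O(\log n / n)$, and by symmetry $1 - b'(\hat\theta_3) = O(\log n / n)$.
Also $\hat\theta_2 \to 0$, because $\Psi(0, \hat\theta_2) \to 0$.
With probability at least $1 - 1/n$, all labels are $0$ in the first bin and $1$ in the third.
For large $n$, the direction $(1, 0, -1)$ is then feasible at $\hat\theta$, and the derivative of the objective along it is
\begin{equation*}
  \big( b'(\hat\theta_1) + 1 - b'(\hat\theta_3) \big) / 3 - \hat w_2 - \hat w_3.
\end{equation*}
This is negative, since the weights are of order $n^{-1/2}$, which contradicts the minimality of $\hat\theta$.

\paragraph{(d)}

Index the samples by $(\epsilon, \omega) \in \{\pm 1\} \times \{1, \ldots, 10\}^N$.
Let $s_0 = \epsilon$, and for $1 \leq j \leq N$ let $s_j = \epsilon$ if $\omega_j \leq 7$ and $s_j = -\epsilon$ otherwise.
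Feature $j \in \{0, \ldots, N\}$ has two bins, given by the sign of $s_j$.
The vectors $s_0$ and $z_j = (5 s_j - 2 s_0) / \sqrt{21}$, $1 \leq j \leq N$, are orthonormal for $\inr{\cdot, \cdot}_n$.
A centered $\theta$ has blocks $(-\beta_j, \beta_j)$, so that $m_\theta = \sum_j \beta_j s_j$.
Its penalty is $\lambda \norm{\beta}_1$, with $\lambda = 2 \sqrt{\Lambda / n}$.

Let $K$ consist of the cut of feature $0$.
A centered $\theta \in \cone_0(K)$ satisfies $\sum_{j \geq 1} |\beta_j| \leq 2 |\beta_0|$.
Hence $\norm{\theta}_2^2 \leq 10 \beta_0^2$ and $\norm{m_\theta}_n \geq |\inr{m_\theta, s_0}_n| \geq |\beta_0| / 5$, so the squared eigenvalue is at least $1/250$.

Take $m^0 = \gamma s_0$ with $0 < \gamma \leq \rho$, and let $f = m_{\hat\theta} - m^0$.
The proposed inequality would give
\begin{equation}
\label{eq:false}
  n \norm{f}_n^2 \leq C \Lambda
\end{equation}
for an absolute constant $C$.
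The $s_j$ are linearly independent, so~\eqref{eq:false} confines $\hat\beta$ to a ball around $(\gamma, 0, \ldots, 0)$ whose radius depends only on $N$.
Choose $\gamma$, and then $\rho$, so large that $\beta_0 > 0$ and $\norm{\beta}_1 < \rho$ throughout this ball.
On the event~\eqref{eq:false}, minimality in each coordinate gives $\inr{s_0, \xi - f}_n = \lambda$ and $\inr{s_j, \xi - f}_n \leq \lambda$.
Therefore
\begin{equation*}
  \sqrt n \, \inr{z_j, f}_n \geq g_j - \sqrt{12 \Lambda / 7},
\end{equation*}
where the $g_j = \sqrt n \, \inr{z_j, \xi}_n$ are independent standard Gaussian variables.
By Bessel's inequality, $n \norm{f}_n^2$ is at least the number of indices $j$ with $g_j \geq 1 + \sqrt{12 \Lambda / 7}$.
Since $\Lambda = 1 + \log(2N + 2)$, this number is binomial with mean $N^{1/7 + o(1)}$.
It exceeds $C \Lambda$ with probability tending to one as $N \to \infty$, so the probability of~\eqref{eq:false} tends to zero. \hfill $\square$

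\end{document}
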